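# The price of interpolation at mirrored closed-loop poles in $\mathcal H_2$-gap model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-gap of Breiten, Beattie and Gugercin is the $\mathcal H_2$ distance between the normalized coprime factors of two stabilizable and detectable systems. Their algorithm, gap-IRKA, avoids the full-order Riccati equation by interpolating at the mirror images of the reduced closed-loop poles. We determine what this restriction costs. For every real system, with any number of inputs and outputs, the infimum of the error over such interpolants of order $r$ is at most $\pi\sqrt{(r+3)/2}$ times the optimal error. This is asymptotically sharp, constant included: for $\delta/(s-1)^{r^2}$ with $\delta$ sufficiently small, every such interpolant loses a factor of at least $(1-o(1))\pi\sqrt{r/2}$. With two outputs, the additional left interpolation conditions of gap-IRKA rule out any bound. We give systems of order three whose optimal second-order error is $O(\varepsilon)$, while any fixed point of gap-IRKA has error at least $c\sqrt\varepsilon$.

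## 1 Introduction

Let
$$\dot x=Ax+Bu,\qquad y=Cx$$
be a real, stabilizable and detectable system with $n$ states, $m$ inputs, $p$ outputs and transfer function $G(s)=C(sI-A)^{-1}B$. Let $P$ be the stabilizing solution of
$$\mathcal R(P):=AP+PA^T-PC^TCP+BB^T=0,$$
and put $F=PC^T$, $A_F=A-FC$ and $J=[I_p,0]$. The normalized left-coprime factors of $G=M^{-1}N$ are
$$G_F(s)=[M(s),N(s)]=J+C(sI-A_F)^{-1}[-F,B].$$
Hats denote the same quantities for a reduced model $(\hat A,\hat B,\hat C)$, which is also taken to be real, stabilizable and detectable. Breiten, Beattie and Gugercin [6] measure its error by the *$\mathcal H_2$-gap* $\|G_F-\hat G_F\|$, where
$$\|E\|^2=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}E(i\omega)E(i\omega)^*\,d\omega .$$

Their method rests on the pole-residue expansion
$$\hat G_F(s)=J+\sum_{j=1}^r\frac{\hat c_j[\hat f_j^T,\hat b_j^T]}{s+\sigma_j},$$
where $\hat A_F^T\hat w_j=-\sigma_j\hat w_j$ and $\hat b_j=\hat B^T\hat w_j$. We call a model of order $r$ a *mirror interpolant* of $G$ if the $\sigma_j$ are distinct and are not eigenvalues of $A$ or $\hat A$, the $\hat b_j$ are nonzero, and
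$$G(\sigma_j)\hat b_j=\hat G(\sigma_j)\hat b_j,\qquad j=1,\dots,r. \tag{1}$$
The key observation of [6] is that (1) makes $\hat G_F$ interpolate $G_F$, although $P$ is never computed. Their algorithm, gap-IRKA, adapts the iterative rational Krylov algorithm [9] to this setting. By a *fixed point of gap-IRKA* we mean a mirror interpolant that also satisfies the left conditions imposed by that algorithm,
$$\hat c_j^T(G-\hat G)(\sigma_j)=0,\qquad \hat c_j^T(G-\hat G)'(\sigma_j)\hat b_j=0. \tag{2}$$

In ordinary $\mathcal H_2$ reduction, interpolation at mirrored poles is necessary for optimality and therefore costs nothing. For the $\mathcal H_2$-gap, the authors of [6] warn that their conditions are not the optimality conditions, but they do not estimate the loss. In their experiments gap-IRKA almost always has the smallest error of the methods tested.

Let $e_r^{\rm opt}(G)$ be the infimum of the $\mathcal H_2$-gap over all models of order at most $r$. Let $e_r^{\rm mir}(G)$ be its infimum over mirror interpolants of order $r$. Write $\rho_r$ for the least constant such that $e_r^{\rm mir}(G)\le\rho_r\,e_r^{\rm opt}(G)$ for all systems. Our main result is
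$$(1-o(1))\,\pi\sqrt{r/2}\;\le\;\rho_r\;\le\;\pi\sqrt{(r+3)/2}. \tag{3}$$
The lower bound is for $r\to\infty$. It holds already for $m=p=1$ and applies to every method that enforces (1), whatever its initialization or update rule. The upper bound holds for all $r\ge1$ and is an existence statement. We also show that if (2) is imposed as well, no finite factor exists for $p=2$, $r=2$ and $n=3$.

Two lines of earlier work are close to ours. Mirror interpolants correspond to the low-rank Riccati approximations of Riccati ADI methods [4, 5, 10, 13], and their projection property is the analogue of $\mathcal H_2$ pseudo-optimality [12]. We know of no previous comparison of these approximations with $e_r^{\rm opt}$. Lower bounds for $\mathcal H_2$ rational approximation of scalar Blaschke products on the disc, by unconstrained approximants, appear in [2, 3]. We need an inequality of a different form (Proposition 1). It concerns matrix functions and inner approximants, accounts for all discarded zeros, and has an asymptotically sharp constant that does not depend on the dimensions.

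Section 2 describes mirror interpolants as orthogonal projections. Section 3 proves the upper bound in (3). Section 4 gives the two examples, and Section 5 concludes.

## 2 Left-coprime factorizations and mirror interpolants

A proper rational function is *stable* if all its poles lie in the open left half-plane, and *antistable* if they all lie in the open right half-plane. We write $E^*$ for the rational function that equals the adjoint of $E$ on $i\mathbb R$. We use the standard facts that $G_FG_F^*=I$ and that $G_F$ depends only on the transfer function $G$; see, e.g., [11].

It is convenient to allow degenerate interpolation. *Data of size $k\ge0$* are real matrices $\Sigma\in\mathbb R^{k\times k}$, $R\in\mathbb R^{m\times k}$ and $Z\in\mathbb R^{n\times k}$ such that $-\Sigma$ is Hurwitz,
$$AZ+BR=Z\Sigma,\qquad\text{and }(V,\Sigma)\text{ is observable, where }V=\begin{bmatrix}-CZ\\ R\end{bmatrix}. \tag{4}$$
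Let $\Pi\succ0$ solve $\Sigma^T\Pi+\Pi\Sigma=V^TV$. Define
$$P_Z=Z\Pi^{-1}Z^T,\qquad \mathcal U=\{K(sI+\Sigma^T)^{-1}V^T:K\in\mathbb R^{p\times k}\}.$$
The *error* $e$ of the data is the distance from $G_F-J$ to $\mathcal U$. The residual formula in the next lemma is familiar from Riccati ADI [4, 5].

**Lemma 1.** *The orthogonal projection of $G_F-J$ onto $\mathcal U$ is $CZ\Pi^{-1}(sI+\Sigma^T)^{-1}V^T$. Moreover,*
$$e^2=\operatorname{tr}C(P-P_Z)C^T,\qquad \mathcal R(P_Z)=(B-Z\Pi^{-1}R^T)(B-Z\Pi^{-1}R^T)^T .$$

*Proof.* By (4), $A_FZ-Z\Sigma+[-F,B]V=0$. Hence the inner product of $G_F-J$ with the element of $\mathcal U$ given by $K$ is $\operatorname{tr}(CZK^T)$. The elements given by $K'$ and $K$ have inner product $\operatorname{tr}(K'\Pi K^T)$. This identifies the projection and shows that its squared norm is $\operatorname{tr}CP_ZC^T$.

Since $P$ is the controllability Gramian of $(A_F,[-F,B])$, we have $\|G_F-J\|^2=\operatorname{tr}CPC^T$, which gives $e^2$. The residual formula follows by substituting $AZ=Z\Sigma-BR$ and $\Sigma\Pi^{-1}+\Pi^{-1}\Sigma^T=\Pi^{-1}V^TV\Pi^{-1}$. ∎

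**Lemma 2.** *The number $e_r^{\rm mir}(G)$ is the infimum of the errors of all data of size at most $r$.*

*Proof.* Given a mirror interpolant, put $\Sigma=-\hat A_F^T$ and $R=\hat B^T$, and solve $AZ+BR=Z\Sigma$ for $Z$. The reduced Riccati equation reads
$$\hat A\hat P+\hat BR=\hat P\Sigma. \tag{5}$$
Thus $Z\hat w_j=(\sigma_jI-A)^{-1}B\hat b_j$ and $\hat P\hat w_j=(\sigma_jI-\hat A)^{-1}\hat B\hat b_j$, so (1) is equivalent to $CZ=\hat C\hat P$. It follows that $V^T=[-\hat F,\hat B]$ and $\Pi=\hat P$. The pair $(V,\Sigma)$ is observable because $\hat b_j\neq0$. By Lemma 1, $\hat G_F-J$ is the projection of $G_F-J$ onto $\mathcal U$, so the gap equals $e$.

Conversely, take data of size at most $r$. Appending new real points with nonzero directions enlarges $\mathcal U$, so we may assume that the size is $r$. Put
$$\hat B=R^T,\qquad \hat C=CZ\Pi^{-1},\qquad \hat A=-\Sigma^T+Z^TC^T\hat C. \tag{6}$$
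Then $\hat P=\Pi$ solves the reduced Riccati equation, with $\hat A_F=-\Sigma^T$ and $CZ=\hat C\hat P$. In particular, $(\hat A,\hat C)$ is detectable.

Suppose first that the eigenvalues of $\Sigma$ are distinct and differ from those of $A$ and $\hat A$. If $w^T\hat A=\mu w^T$ and $w^T\hat B=0$, then (5) gives $w^T\Pi(\mu I-\Sigma)=0$, so $w=0$. Hence $(\hat A,\hat B)$ is controllable. An eigenvector of $\Sigma$ annihilated by $R$ would also be annihilated by $Z$, and so by $V$, which is impossible. Therefore (6) is a mirror interpolant with gap $e$.

It remains to reach this situation by arbitrarily small perturbations. Such perturbations preserve observability, and $e$ is continuous in the data. Choose $K$ with $A-BK$ Hurwitz and put $\Xi=R+KZ$, so that
$$(A-BK)Z+B\Xi=Z\Sigma .$$
With $\Xi$ fixed, this equation determines $Z$ and $R=\Xi-KZ$ continuously from $\Sigma$. We may therefore assume that $\Sigma$ has distinct eigenvalues outside the spectrum of $A$. As above, $(R,\Sigma)$ is then observable.

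Now fix $R$ and replace $\Sigma$ by $c\Sigma$. The resulting matrices $Z_c$, $\Pi_c$ and $\hat A_c$ are rational in $c$. As $c\to\infty$, we have $Z_c\to0$, the matrix $c\Pi_c$ has a positive definite limit, and $\hat A_c/c\to-\Sigma^T$. So the resultant of the characteristic polynomials of $\hat A_c$ and $c\Sigma$ is a nonzero rational function of $c$. Every $c\ne1$ sufficiently close to $1$ is suitable. ∎

## 3 Quasi-optimality of mirror interpolants

Let $\mathcal S$ be the set of stable rational $p\times p$ functions $S$, with complex coefficients allowed, that are contractive on $i\mathbb R$ and satisfy $S(\infty)=I$. Such a function is *inner* if it is unitary on $i\mathbb R$.

List the zeros $z_j$ of $\det S$ in the open right half-plane, with multiplicity, by decreasing real part. Put $\gamma_j(S)=2\operatorname{Re}z_j$, and put $\gamma_j(S)=0$ once the list is exhausted. For $S\in\mathcal S$ and inner $\Theta\in\mathcal S$, define
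$$a(S)=\operatorname{Re}\operatorname{tr}\lim_{s\to\infty}s(I-S(s))=\frac1\pi\int_{\mathbb R}\operatorname{Re}\operatorname{tr}(I-S)\,d\omega,$$
$$\Delta(S,\Theta)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\operatorname{tr}(I-S\Theta^*)\,d\omega=a(S)+a(\Theta)-2\operatorname{Re}\langle I-S,I-\Theta\rangle. \tag{7}$$
The functional $a$ is additive over products. If $S$ is inner, then $\Delta(S,\Theta)=\|S-\Theta\|^2$.

The inner members of $\mathcal S$ of McMillan degree $d$ are the functions
$$S(s)=I-L(sI-T)^{-1}L^*,\qquad T+T^*=-L^*L,\qquad T\in\mathbb C^{d\times d}\text{ Hurwitz}. \tag{8}$$
The eigenvalues of $T$ are the numbers $-\bar z_j$, so $a(S)=\sum_j\gamma_j(S)$. Direct multiplication gives
$$S^*(s)\,L(sI-T)^{-1}=L(sI+T^*)^{-1}. \tag{9}$$

We shall bound the part of $a(S)$ that the first $r$ zeros leave unaccounted for. The constant $\pi$ comes from the frequencies of a vibrating string, which we treat first.

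### 3.1 A loaded string

For $X\succeq0$, let $\tau_r(X)$ be the sum of the eigenvalues of $X$ other than the $r$ largest. Let $g(y,y')=\min(y,y')-yy'$ be the Dirichlet Green function of $[0,1]$.

**Lemma 3.** *Let $\gamma_1\ge\dots\ge\gamma_d>0$ and $d>r\ge1$. There are points $y_1,\dots,y_d\in[0,1]$ such that $X_0=[\sqrt{\gamma_j\gamma_k}\,g(y_j,y_k)]_{j,k}$ satisfies*
$$\tau_r(X_0)\ge\frac{\gamma_{r+1}+\sum_{j>r}\gamma_j}{\pi^2(r+3)}.$$

*Proof.* Put $\beta_y=1_{[0,y]}-y\in L^2(0,1)$, so that $g(y,y')=\langle\beta_y,\beta_{y'}\rangle$. The matrix $X_0$ has the same nonzero eigenvalues as $\sum_j\gamma_j\,\beta_{y_j}\otimes\beta_{y_j}$. Hence $\tau_r(X_0)$ is nondecreasing in each mass $\gamma_j$, and masses at a common point may be merged.

Let $t=\gamma_{r+1}$ and $\kappa=t^{-1}\sum_{j>r}\gamma_j\ge1$. Lower $\gamma_1,\dots,\gamma_r$ to $t$. We must achieve
$$\tau_r(X_0)\ge \frac{t(\kappa+1)}{\pi^2(r+3)}.$$

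*Case 1: $\kappa\ge(2r+5)/3$.* Put $w=r+\kappa$. Divide $[0,1]$ into intervals of lengths $h_j=\gamma_j/(tw)\le1/w$, and let $y_j$ be their midpoints.

The integral operator with kernel $g$ has eigenvalues $(\pi k)^{-2}$, $k\ge1$, which sum to $1/6$. Let $\mathcal G$ be its compression to the normalized indicator functions of the intervals. The mean of $g$ over the product of the $j$th and $k$th intervals is $g(y_j,y_k)$ if $j\ne k$, and $g(y_j,y_j)-h_j/6$ if $j=k$. Therefore
$$X_0/(tw)=\mathcal G+\operatorname{diag}(h_j^2/6).$$
The trace of this matrix is $\sum_jh_jy_j(1-y_j)$, which is at least $1/6$ by concavity. Its $r$ largest eigenvalues sum to at most $\sum_{k\le r}(\pi k)^{-2}+r/(6w^2)$. Since $w\ge5(r+1)/3\ge\pi^2(r+1)/6$, we get
$$\tau_r(X_0)\ge\frac{tw}{\pi^2(r+1)}-\frac{tr}{6w}\ge\frac{t\kappa}{\pi^2(r+1)}\ge\frac{t(\kappa+1)}{\pi^2(r+3)}.$$
The last step uses $2\kappa\ge r+1$.

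*Case 2: $1\le\kappa<(2r+5)/3$.* Among $\gamma_{r+2},\dots,\gamma_d$, repeatedly merge two masses whose sum is at most $t$. If $b\ge2$ of them remain, their total $(\kappa-1)t$ exceeds $bt/2$. Thus $b\le2\kappa-1$, and this also holds when $b\le1$. Altogether there are now $q\le r+2\kappa$ masses, each at most $t$.

Place them at the points $(i-\frac12)/q$. The inverse of the matrix of $g$ at these points has the quadratic form
$$2qu_1^2+q\sum_{i<q}(u_{i+1}-u_i)^2+2qu_q^2\le4q\sum_iu_i^2 .$$
So the matrix of $g$ dominates $I/(4q)$, and
$$\tau_r(X_0)\ge \frac{t\kappa}{4(r+2\kappa)}.$$
It remains to check that $4(r+2\kappa)(1+1/\kappa)\le\pi^2(r+3)$. The left side is convex in $\kappa$. It equals $8r+16$ at $\kappa=1$ and is at most $(28r+82)/3$ at $\kappa=(2r+5)/3$. Both values are below $\frac{28}3(r+3)<\pi^2(r+3)$. ∎

### 3.2 Zeros and approximation by inner functions

The next proof uses the position operator along a triangular form of $T$, a device in the spirit of the triangular models of dissipative operators [8]. It also uses a majorization theorem of Bapat and Sunder [1], whose short proof we include.

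**Proposition 1.** *Let $S\in\mathcal S$ and $r\ge1$, and let $\Theta\in\mathcal S$ be inner of degree at most $r$. Then*
$$a(S)-\sum_{j\le r}\gamma_j(S)+\gamma_{r+1}(S)\le\frac{\pi^2}2(r+3)\,\Delta(S,\Theta). \tag{10}$$

*Proof.* In Steps 1 and 2, $S$ is inner and has the form (8). We may assume $d>r$, since otherwise the left side of (10) vanishes. Put $\Phi(s)=L(sI-T)^{-1}$. By (8), $\frac1{2\pi}\int\Phi^*\Phi\,d\omega=I$.

*Step 1: a test inequality.* We claim that
$$X\succeq0,\quad \Phi X\Phi^*\preceq I\text{ on }i\mathbb R\quad\Longrightarrow\quad\|S-\Theta\|^2\ge2\tau_r(X). \tag{11}$$
The matrix $W=\frac1{2\pi}\int\Phi^*\Theta S^*\Phi\,d\omega$ is a contraction. By (9), $S^*\Phi$ is antistable. If $(\hat T,\hat L)$ realizes $\Theta$ as in (8), the stable part of $\Theta S^*\Phi$ is therefore $\hat L(sI-\hat T)^{-1}K$ for a constant matrix $K$. Only this part contributes to $W$, so $\operatorname{rank}W\le r$. Now
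$$\|S-\Theta\|^2\ge\frac1{2\pi}\int\operatorname{tr}\big[(S-\Theta)(S-\Theta)^*\Phi X\Phi^*\big]d\omega=2\operatorname{tr}X-2\operatorname{Re}\operatorname{tr}(WX).$$
Von Neumann's trace inequality gives (11).

*Step 2: the test matrix.* Choose points $y_j$ for the masses $\gamma_j(S)$ by Lemma 3. Relabel the pairs $(z_j,y_j)$ so that $y_1\le\dots\le y_d$. After a unitary change of basis, $T$ is lower triangular with $T_{jj}=-\bar z_j$. Put $\Gamma=L^*L$, $Y=\operatorname{diag}(y_j)$ and
$$X=-TY-YT^*-Y\Gamma Y.$$
For $s\in i\mathbb R$ we have $X=(sI-T)Y+Y(sI-T)^*-Y\Gamma Y$. Consequently
$$I-\Phi X\Phi^*=(I-\Phi YL^*)(I-\Phi YL^*)^*\succeq0 .$$

Since $T_{jk}=-\Gamma_{jk}$ for $j>k$ and $\Gamma_{jj}=-2\operatorname{Re}T_{jj}=\gamma_j$, the entries of $X$ are $\Gamma_{jk}\,g(y_j,y_k)$. Thus $X$ is the entrywise product $\Omega\circ X_0$, where $\Omega=[\Gamma_{jk}/\sqrt{\gamma_j\gamma_k}]$ is positive semidefinite with unit diagonal. In particular, $X\succeq0$.

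If $0\preceq Q\preceq I$ and $\operatorname{tr}Q=r$, then $\Omega^T\circ Q$ has the same properties, and $\operatorname{tr}(QX)=\operatorname{tr}((\Omega^T\circ Q)X_0)$. Since $\operatorname{tr}X=\operatorname{tr}X_0$, Ky Fan's principle gives $\tau_r(X)\ge\tau_r(X_0)$. Lemma 3 and (11) now prove (10) for inner $S$.

*Step 3: general $S$.* By the maximum principle and $S(\infty)=I$, the matrix $I+S(s)$ is invertible for $\operatorname{Re}s>0$. There the function $\Psi=(I-S)(I+S)^{-1}$ has positive semidefinite real part, and it is $O(1/s)$ at infinity. Its Herglotz representation is therefore
$$\Psi(s)=\int_{\mathbb R}\frac{d\mu(y)}{s-iy}$$
with a finite positive semidefinite matrix measure $\mu$.

Move the mass of $\mu$ to the nearest points of $\{j/l:|j|\le l^2\}$, and call the resulting function $\Psi_l$. Then $S_l=2(I+\Psi_l)^{-1}-I$ is an inner member of $\mathcal S$, and
$$a(S_l)=2\operatorname{tr}\mu(\mathbb R)=a(S).$$
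By dominated convergence, $S_l\to S$ uniformly on each half-plane $\operatorname{Re}s\ge\eta>0$. Since $\det S(\infty)=1$, Hurwitz's theorem gives $\gamma_j(S_l)\to\gamma_j(S)$ for every $j$.

Finally, $\|I-S_l\|^2=a(S)$ is bounded, so $I-S_l\to I-S$ weakly in $\mathcal H_2$. By (7), $\Delta(S_l,\Theta)\to\Delta(S,\Theta)$. Hence (10) passes to the limit. ∎

### 3.3 From an arbitrary reduced model to an interpolant

**Theorem 1.** *For every real stabilizable and detectable system and every $r\ge1$,*
$$e_r^{\rm mir}(G)\le\pi\sqrt{\frac{r+3}2}\;e_r^{\rm opt}(G).$$

*Proof.* Let $\hat G$ be any model of order at most $r$, in a minimal realization. We attach a square function to the pair $G,\hat G$ and use its zeros as interpolation points.

*The square function.* We use the Douglas–Shapiro–Shields factorization [7]. Choose real coordinates in which $\hat A_F+\hat A_F^T=-\hat C^T\hat C$, and put
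$$\Theta=I-\hat C(sI-\hat A_F)^{-1}\hat C^T .$$
By (9), $\Theta^*\hat G_F$ is antistable. Hence $U=\hat G_F^*\Theta$ is stable, with $U^*U=I$ and $U(\infty)=J^T$. The real function $S=G_FU$ belongs to $\mathcal S$. Since $S\Theta^*=G_F\hat G_F^*$,
$$\Delta(S,\Theta)=\|G_F-\hat G_F\|^2 .$$

*Extraction of zeros.* List the zeros $z_j$ with conjugate pairs adjacent. Select the first $r$ of them, or all of them if there are fewer. If this splits a conjugate pair, discard the last selected zero. In that case $\gamma_r(S)=\gamma_{r+1}(S)$.

For a selected zero $z$, take $v\ne0$ with $S(z)v=0$, choosing $v$ real if $z$ is real. Let $(\Xi_0,\Sigma_0)$ be the real form of the pair $(v,z)$, of size one or two. It is observable, so we may choose coordinates in which $\Sigma_0+\Sigma_0^T=\Xi_0^T\Xi_0$. Then $I+\Xi_0(sI-\Sigma_0)^{-1}\Xi_0^T$ is the inverse of a real inner function. Multiplying $S$ by it on the right keeps $S$ in $\mathcal S$ and removes the zero $z$, together with $\bar z$ if $z$ is not real.

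Repeating this step gives $S=S_1\Theta_1$, where $S_1\in\mathcal S$ and $\Theta_1$ is real and inner with exactly the selected zeros. By Proposition 1,
$$a(S_1)=a(S)-a(\Theta_1)\le\frac{\pi^2}2(r+3)\|G_F-\hat G_F\|^2. \tag{12}$$

*The data.* Put $H=U\Theta_1^{-1}$. Then $H^*H=I$ and $G_FH=S_1$, so
$$\|G_F-H^*\|^2=a(S_1). \tag{13}$$
Write $H=H_++H_-$, with $H_+$ stable and $H_-$ antistable and strictly proper. The degree of $H_-$ is at most $r$. Take a real minimal realization
$$H_-=V(sI-\Sigma)^{-1}\Xi,\qquad V=\begin{bmatrix}V_1\\ R\end{bmatrix},$$
and solve $A_FZ-Z\Sigma+[-F,B]V=0$ for $Z$.

The antistable part of $G_FH$ is $(V_1+CZ)(sI-\Sigma)^{-1}\Xi$. It vanishes because $S_1$ is stable. Controllability of $(\Sigma,\Xi)$ gives $V_1=-CZ$, and the equation for $Z$ becomes $AZ+BR=Z\Sigma$. So $(\Sigma,R,Z)$ are data of size at most $r$, and $H_-^*\in\mathcal U$.

The decomposition
$$G_F-H^*=(G_F-J-H_-^*)-(H_+^*-J)$$
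is orthogonal. The error of the data is therefore at most $\|G_F-H^*\|$. Combine (12), (13) and Lemma 2, and take the infimum over $\hat G$. ∎

## 4 Examples

### 4.1 A repeated unstable pole

When all poles are unstable and the gain is small, $M$ is nearly a Blaschke product. We shall see that a mirror interpolant can then do no better than retain $r$ of its factors. A general model may instead approximate the whole product, which the next lemma does efficiently.

**Lemma 4.** *There are real scalar inner functions $\Theta_r\in\mathcal S$ of degree at most $r$ such that*
$$\|e^{-1/s}-\Theta_r\|^2\le\frac{2+o(1)}{\pi^2r}\qquad(r\to\infty).$$

*Proof.* Put $x_k=(2k+1)\pi$ and $u_k=x_k^{-2}$, so that
$$\tan\frac x2=\sum_{k\ge0}\frac{4u_kx}{1-u_kx^2}.$$
For large $r$, let
$$l=\lceil\sqrt r\log r\rceil,\qquad K=\lfloor r/2\rfloor-l,\qquad q=1-r^{-1/2}.$$
The measure $\nu=\sum_{k\ge K}4u_k\delta_{u_k}$ has mass at most $1/(\pi^2K)\le1/x_K$. Let $\nu_l$ be its $l$-point Gauss quadrature. It has positive weights and nodes in $(0,u_K)$, and its moments of order below $2l$ agree with those of $\nu$. Define
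$$\Psi(s)=\sum_{k<K}\frac{4u_ks}{s^2+u_k}+\int\frac{s}{s^2+u}\,d\nu_l(u),\qquad\Theta_r=\frac{1-\Psi}{1+\Psi}.$$
Then $\Theta_r$ is real and inner, of degree $2(K+l)\le r$, and $\Theta_r(\infty)=1$.

With $x=1/\omega$, write $\Psi(i\omega)=-i\psi(x)$. Then $\Theta_r(i\omega)=e^{i\theta(x)}$, where $\theta$ is a continuous increasing branch of $2\arctan\psi$, and
$$\pi\|e^{-1/s}-\Theta_r\|^2=\int_0^\infty|e^{ix}-e^{i\theta(x)}|^2\frac{dx}{x^2}.$$
We split the integral into three parts.

On $(0,qx_K)$, moment matching gives
$$|e^{ix}-e^{i\theta(x)}|\le2\Big|\tan\frac x2-\psi(x)\Big|=2x\Big|\int\frac{(ux^2)^{2l}}{1-ux^2}\,d(\nu-\nu_l)(u)\Big|\le\frac{2x\,q^{4l}}{x_K(1-q^2)}.$$
Since $q^l\le1/r$, this interval contributes $o(1/x_K)$.

The interval $(qx_K,x_K)$ contributes at most $4(q^{-1}-1)/x_K=o(1/x_K)$.

On $[x_K,\infty)$, the function $\psi$ has $l$ poles, so $\theta$ increases by at most $2\pi(l+1)$. Write $\cos(x-\theta)=(\sin(x-\theta))'+\theta'\cos(x-\theta)$ and integrate the first term by parts. This gives
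$$\int_{x_K}^\infty\big(2-2\cos(x-\theta)\big)\frac{dx}{x^2}=\frac2{x_K}+O\Big(\frac l{x_K^2}\Big).$$
Since $x_K\sim\pi r$, the lemma follows. ∎

**Theorem 2.** *There are numbers $\delta_r>0$ and $\eta_r\to0$ with the following property. For $r\ge2$ and $0<\delta<\delta_r$, a minimal realization of $G(s)=\delta/(s-1)^{r^2}$ satisfies $e_r^{\rm opt}(G)>0$ and*
$$e_r^{\rm mir}(G)\ge(1-\eta_r)\,\pi\sqrt{r/2}\;e_r^{\rm opt}(G).$$

*Proof.* A rescaling of $s$ preserves mirror interpolants and multiplies all gaps by the same factor. We may therefore work with
$$G_\delta(s)=\frac{\delta}{(s-\alpha)^n},\qquad n=r^2,\qquad\alpha=\frac1{2n},$$
in a minimal realization $(A,\delta B_0,C)$.

*The optimal error.* Let $d$ be a real monic nonconstant polynomial with all its zeros in the open right half-plane. The normalized factors of $\delta/d$ are $[d,\delta]/q_\delta$, where $q_\delta$ is the monic Hurwitz polynomial with
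$$q_\delta(s)q_\delta(-s)=d(s)d(-s)+\delta^2 .$$
As $\delta\to0$, the zeros of $q_\delta$ tend to the mirrored zeros of $d$. Hence the $\mathcal H_2$ distance from these factors to $[d/q_0,0]$ tends to zero.

Apply this to $(s-\alpha)^n$ and to the numerator of $\Theta_r$. With $S_n=((s-\alpha)/(s+\alpha))^n$, we obtain
$$\limsup_{\delta\to0}e_r^{\rm opt}(G_\delta)\le\|S_n-\Theta_r\| .$$
At $\omega=1/x$, the phase of $S_n$ is $2n\arctan(x/2n)$, which differs from $x$ by at most $|x|^3/(12n^2)$. Thus
$$\|S_n-e^{-1/s}\|^2\le\frac1\pi\int_0^\infty\min\Big(4,\frac{x^6}{n^4}\Big)\frac{dx}{x^2}=O(n^{-2/3})=o(1/r).$$
By Lemma 4,
$$\limsup_{\delta\to0}e_r^{\rm opt}(G_\delta)^2\le\frac{2+o(1)}{\pi^2r}. \tag{14}$$

*Mirror interpolants.* We claim that
$$\liminf_{\delta\to0}e_r^{\rm mir}(G_\delta)^2\ge2\alpha(n-r)=1-\frac1r. \tag{15}$$
Write $\mathcal R_\delta$ and $P_\delta$ for the Riccati map and its stabilizing solution. Since the closed-loop poles tend to $-\alpha$,
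$$\operatorname{tr}CP_\delta C^T=\operatorname{tr}A-\operatorname{tr}A_F\to2n\alpha .$$

Take any sequence $\delta\to0$ in $(0,1]$ and any data of size at most $r$ for each $G_\delta$. By Lemma 1, $\mathcal R_1(P_Z)\succeq\mathcal R_\delta(P_Z)\succeq0$. With $D=P_1-P_Z$ and the Hurwitz matrix $A_1=A-P_1C^TC$, we have
$$A_1D+DA_1^T=-\mathcal R_1(P_Z)-DC^TCD\preceq0 .$$
So $0\preceq P_Z\preceq P_1$, and the matrices $P_Z$ are bounded. Each limit point $Q$ has rank at most $r$ and satisfies
$$E:=AQ+QA^T-QC^TCQ\succeq0 .$$

If $Qw=0$, then $w^TEw=0$, and hence $QA^Tw=Ew=0$. The range of $Q$ is therefore invariant under $A$, whose only eigenvalue is $\alpha$. Using the pseudoinverse $Q^+$, we find
$$0\le\operatorname{tr}(Q^+E)=2\alpha\operatorname{rank}Q-\operatorname{tr}CQC^T .$$
Thus $\operatorname{tr}CQC^T\le2r\alpha$, and Lemmas 1 and 2 give (15).

The inequality of the theorem follows from (14) and (15). Positivity of $e_r^{\rm opt}$ follows from (15) and Theorem 1. ∎

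Theorems 1 and 2 together prove (3).

### 4.2 A system with two outputs

We now add the left conditions (2). Consider
$$A_0=\begin{bmatrix}4&-1\\-3&0\end{bmatrix},\qquad B_0=\begin{bmatrix}2\\2\end{bmatrix},\qquad C_0=\begin{bmatrix}2\sqrt3&0\\0&2\end{bmatrix},$$
whose transfer function is
$$G_0(s)=\frac{n_0(s)}{d_0(s)}=\frac4{s^2-4s-3}\begin{bmatrix}\sqrt3(s-1)\\ s-7\end{bmatrix},\qquad d_0(s)=s^2-4s-3 .$$
The stabilizing Riccati solution is $P=I$, and
$$-A_F=\begin{bmatrix}8&1\\3&4\end{bmatrix}.$$
This matrix has eigenvalues $\sigma_{1,2}=6\pm\sqrt7$, the roots of $(\sigma-4)(\sigma-8)=3$, with eigenvectors $(1,\sigma_j-8)^T$. The left residue directions are therefore parallel to $\ell_0(\sigma_j)$, where $\ell_0(s)=(s-4,\sqrt3)^T$. The example is chosen so that
$$\ell_0(s)^TG_0(s)\equiv4\sqrt3. \tag{16}$$

**Theorem 3.** *Let $G_\varepsilon(s)=G_0(s)+\varepsilon e_2/(s+1)$, where $e_2=(0,1)^T$. There are constants $c,c',\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

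*(a) $e_2^{\rm opt}(G_\varepsilon)\le e_2^{\rm mir}(G_\varepsilon)\le c'\varepsilon$.*

*(b) Every fixed point of gap-IRKA of order two for $G_\varepsilon$, if there is one, has $\mathcal H_2$-gap error at least $c\sqrt\varepsilon$.*

*Proof.* Realize $G_\varepsilon$ by $\operatorname{diag}(A_0,-1)$, $(B_0^T,\varepsilon)^T$ and $[C_0,e_2]$. This realization is stabilizable and detectable at $\varepsilon=0$, so its stabilizing Riccati solution is smooth in $\varepsilon$. The gap between $G_\varepsilon$ and $G_0$ is thus $O(\varepsilon)$, and Theorem 1 gives (a).

For (b), write a second-order model as $G_\theta=\hat n/\hat d$. Here $\hat d$ is monic and quadratic, $\hat n$ is a vector polynomial of degree at most one, and $\theta\in\mathbb R^6$ lists their coefficients. Let $\theta_0$ correspond to $G_0$, and put $\eta=|\theta-\theta_0|$.

*A small gap forces $\eta$ to be small.* Suppose that the gap $\zeta$ between $G_\theta$ and $G_0$ is sufficiently small. Fix four distinct positive points $s_i$ that are not zeros of $d_0$. Point evaluation is bounded on $\mathcal H_2$, and the factor $M$ of $G_0$ is invertible at each $s_i$. Hence $G_\theta(s_i)=G_0(s_i)+O(\zeta)$.

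Regard the equations $\hat n(s_i)=G_\theta(s_i)\hat d(s_i)$ as a linear system for $\theta$. With the values $G_0(s_i)$, its matrix has full column rank. Indeed, a solution $(n_1,d_1)$ of the homogeneous system makes the cubic $n_1d_0-n_0d_1$ vanish at four points. Then $d_0$ divides $d_1$, which has degree at most one, so $d_1=0$ and $n_1=0$. It follows that
$$\eta=O(\zeta). \tag{17}$$

*A fixed point cannot be too close to $G_0$.* For $\theta$ near $\theta_0$, the points $\sigma_j(\theta)$ are real, distinct and smooth in $\theta$. The directions $\hat c_j(\theta)$, scaled to have second entry $\sqrt3$, are also smooth. Let $\ell_\theta$ be the affine vector polynomial with $\ell_\theta(\sigma_j)=\hat c_j$, so that $\ell_{\theta_0}=\ell_0$. Put $\chi_\theta(s)=(s-\sigma_1)(s-\sigma_2)$ and
$$\xi_\theta(E)=\frac1{2\pi i}\oint\frac{d_0(s)\,\ell_\theta(s)^TE(s)}{\chi_\theta(s)^2}\,ds .$$
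The contour consists of two fixed small circles around $6\pm\sqrt7$ that exclude $-1$ and the zeros $2\pm\sqrt7$ of $d_0$.

Suppose that $G_\theta$ is a fixed point. Since $m=1$, conditions (1) and (2) give $\ell_\theta^T(G_\varepsilon-G_\theta)$ a double zero at each $\sigma_j$. Hence
$$\varepsilon\,\xi_\theta\Big(\frac{e_2}{s+1}\Big)=\xi_\theta(G_\theta-G_0). \tag{18}$$
Taking the residue at $-1$, where $d_0=2$ and $\chi_{\theta_0}=42$, we find
$$\xi_{\theta_0}\Big(\frac{e_2}{s+1}\Big)=-\frac{2\sqrt3}{42^2}\ne0 .$$

By (16), $\ell_0^T(G_\theta-G_0)=w/\hat d$, where $w=\ell_0^T\hat n-4\sqrt3\,\hat d$ has degree at most two and coefficients $O(\eta)$. On the contour, $d_0w/\hat d=w+O(\eta^2)$. The integral of $w/\chi_{\theta_0}^2$ vanishes, because this function is $O(s^{-2})$ and all its poles are enclosed. So $\xi_{\theta_0}(G_\theta-G_0)=O(\eta^2)$. Replacing $\xi_{\theta_0}$ by $\xi_\theta$ changes this value by $O(\eta^2)$. For small $\eta$, equation (18) therefore gives $\varepsilon=O(\eta^2)$.

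Finally, let a fixed point have error $e$. Its gap from $G_0$ is at most $e+O(\varepsilon)$. If $e$ and $\varepsilon$ are below a suitable constant, (17) yields $\varepsilon=O((e+\varepsilon)^2)$, and so $e\ge c\sqrt\varepsilon$. If $e$ exceeds that constant, the bound is immediate. ∎

**Remark.** The left directions in (2) differ from those that arise when the error is minimized over mirror interpolants. Let $\hat G$ be a mirror interpolant, and let $\tilde G$ be the one obtained from (6) with nearby data $(\tilde\sigma_j,\tilde b_j)$, closed under conjugation. Lemma 1 and the pole-residue expansion give
$$\|G_F-\hat G_F\|^2-\|G_F-\tilde G_F\|^2=2\sum_j\tilde c_j^T\hat M(\tilde\sigma_j)(G-\hat G)(\tilde\sigma_j)\tilde b_j-\|\hat G_F-\tilde G_F\|^2 .$$
Differentiating at $\tilde G=\hat G$ shows that a minimizer satisfies (2) with $\hat M(\sigma_j)^T\hat c_j$ in place of $\hat c_j$. For $p=1$ this only rescales the conditions. So, for a single output, a model that attains $e_r^{\rm mir}(G)$ is a fixed point of gap-IRKA and obeys the bound of Theorem 1.

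## 5 Conclusion

Interpolation at mirrored reduced closed-loop poles costs a worst-case factor asymptotic to $\pi\sqrt{r/2}$ in the $\mathcal H_2$-gap, uniformly in the numbers of states, inputs and outputs. No method that retains condition (1) can have an asymptotically better guarantee. With two outputs, the left directions of gap-IRKA must be changed before any such guarantee is possible for its fixed points.

The proof of the upper bound starts from a near-optimal model, so it does not supply an algorithm. Both examples are unstable, and the first has small gain. It remains open how large the factor can be for stable systems, or for systems with a prescribed robust stability margin.
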